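# A Critical Bandwidth for Local Low-Rank Hawkes Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A local low-rank Hawkes process describes user-item events by a kernel-weighted average of $q$ parameter matrices, which are kept simple by a nuclear norm penalty. We ask whether the average can have a much larger nuclear norm than its parts. If it cannot, the local model is the global low-rank model with an equivalent penalty. We show that the answer has a sharp transition. For the Gaussian kernel on arbitrary metrics of diameter one, the critical bandwidth is $h_c=\frac23(\ln(3+2\sqrt2))^{-1/2}\approx0.502$. Above it, smoothing increases the nuclear norm by a bounded factor, whatever the numbers of anchors, users and items. Below it, the worst-case factor is exponential in $q$, and we identify the base. The criterion extends to every continuous, positive, nonincreasing kernel. For cosine distances the transition disappears, and the worst-case factor at bandwidth $h$ is $\exp(\Theta(h^{-4}))$.**

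***Index Terms*—Hawkes Process; Kernel Smoothing; Nuclear Norm; Phase Transition**

## I. Introduction

Repeated interactions between users and items are often modeled by one Hawkes process [1] per pair. With $m$ users and $n$ items, the base intensities and the self-exciting coefficients form two $m\times n$ matrices. The global low-rank model of Du et al. [2] shares information across pairs by penalizing their nuclear norms.

Shang and Sun [3] replace this global assumption with a local one. They choose $q$ anchor pairs, give each anchor its own parameter matrices, and combine these matrices by kernel smoothing. The penalty is applied before smoothing, while the likelihood sees only the smoothed matrices.

It is natural to ask how much this construction enlarges the model. Every global model is a local one, because the local matrices can all be equal. The converse depends on the *inflation factor*, the largest ratio between the nuclear norm of the smoothed matrix and the penalty paid for it. Multiplication by a product kernel only rescales rows and columns, so any large inflation must come from dividing by the sum of the kernel weights. At a fixed bandwidth the entries of this denominator differ by a bounded ratio, which suggests that the division is harmless.

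In this paper, we determine when that is true. Theorem 1 gives a necessary and sufficient condition on the kernel for the inflation factor to be bounded over all metrics and all sets of anchors. Beyond the threshold it gives the exact exponential rate in $q$, and $O(\log n)$ anchors already produce a factor polynomial in $n$. Theorem 2 treats the cosine distances used in [3]. There the factor is bounded at every bandwidth, independently of $q$ and of the embedding dimension, and we find the order of its logarithm. We then derive consequences for low-rank approximation and for estimation.

## II. Related Work

Kernel averages of low-rank matrices were introduced by Lee et al. [4], whose analysis concerns the error of local estimates under a smoothness assumption. The Hawkes version [3] is compared with the global model by experiment. To our knowledge, the nuclear norm of the smoothed matrix has not been studied. Sui et al. [5] bound the approximate rank of softmax attention matrices. They normalize along rows rather than over anchors, and their constants depend on the dimension.

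Our main tool is the factorization norm $\gamma_2$, in the dual form given in [6]. The closest quantitative result is due to Matoušek, Nikolov and Talwar [7], who show that anchored boxes on $\{0,1\}^q$ have norm $(2/\sqrt3)^q$. Their matrix is a limit, as the bandwidth tends to zero, of the tensor powers in our lower bound. It gives no information about a threshold at positive bandwidth.

In harmonic analysis, it is classical that a function can have small norm and stay away from zero while its reciprocal has a very large norm [8], [9]. We borrow from that literature the device of exponentiating a sum of independent terms. The clustering in Lemma 3 is related to density nets [10], and the proof of Theorem 2 combines a theorem of Talagrand [11] with the perceptron potential argument [12].

Our results differ from this work in that they locate the exact threshold for the denominators that kernel smoothing produces, with bounds that do not depend on the size of the matrix.

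## III. Model

### A. Background on Local Low-Rank Hawkes Processes

The events $t_j$ of a pair $(u,i)$ have intensity

$$\lambda_{u,i}(t)=H(u,i)+A(u,i)\sum_{t_j<t}e^{-(t-t_j)/\sigma}.\tag{1}$$

A *configuration* consists of finite sets of users and items, distances $d_1,d_2$ on these sets, and anchor pairs $(a_\tau,b_\tau)$, $\tau\in[q]$. The kernel profiles $k_1,k_2$ are continuous, positive and nonincreasing, with $k_j(0)=1$. The Gaussian profile is $k(r)=\exp(-r^2/2h^2)$. Put

$$x_\tau(u)=k_1(d_1(u,a_\tau)),\qquad y_\tau(i)=k_2(d_2(i,b_\tau)),$$

and let $\rho>0$ be a lower bound on these values. The model of [3] combines nonnegative local matrices $H^1,\dots,H^q$ into

$$H(u,i)=\frac{\frac1q\sum_\tau x_\tau(u)y_\tau(i)H^\tau(u,i)}{C(u,i)},\qquad C(u,i)=\frac1q\sum_\tau x_\tau(u)y_\tau(i).\tag{2}$$

The matrix $A$ is formed in the same way, so we discuss only $H$.

### B. Objective Function and Inflation Factor

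The first algorithm of [3] penalizes the concatenation of the local matrices, and the parallel algorithm penalizes them separately. We scale both penalties to equal $\|H\|_*$ when all local matrices equal $H$:

$$P_{\rm cat}=\frac1{\sqrt q}\big\|[H^1,\dots,H^q]\big\|_*,\qquad P_{\rm par}=\frac1q\sum_\tau\|H^\tau\|_*.$$

We have $P_{\rm par}\le P_{\rm cat}$. This is the Cauchy–Schwarz inequality when the concatenation has rank one, and the general case follows from its singular value decomposition.

For either penalty $P$, the inflation factor of a configuration is

$$\Gamma=\max\ \|H\|_*/P,\tag{3}$$

where the maximum is over nonnegative local matrices that are not all zero. Clearly $\Gamma\ge1$.

Let $OPT_{\rm loc}(\beta)$ and $OPT_{\rm glob}(\beta)$ be the minima of the penalized negative log-likelihood in the two models, with penalty weights $\beta$. For every dataset,

$$OPT_{\rm glob}(\beta/\Gamma)\le OPT_{\rm loc}(\beta)\le OPT_{\rm glob}(\beta).$$

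### C. Reduction to the Denominator

We write $\circ$ for the entrywise product. Reciprocals, powers and exponentials of matrices are also entrywise. Define

$$\gamma(M)=\max_{\|w_1\|=\|w_2\|=1}\|M\circ w_1w_2^\top\|_*.\tag{4}$$

Changing signs of rows or columns preserves the nuclear norm, so the maximum is attained at nonnegative vectors. For a function of two variables, $\gamma$ denotes the supremum over finite submatrices. We use three standard facts.

- **(F1)** $\gamma$ is a norm, $\|M\circ X\|_*\le\gamma(M)\|X\|_*$, and $\gamma(M\circ M')\le\gamma(M)\gamma(M')$.
- **(F2)** $\gamma(M)$ is the minimum of $\max_u\|p_u\|\cdot\max_i\|p'_i\|$ over all Euclidean representations $M(u,i)=\langle p_u,p'_i\rangle$ [6, Theorem 9].
- **(F3)** Deleting or repeating rows and columns, or adding zero ones, does not increase $\gamma$. Hence, if the entries are partitioned into blocks $U\times I$, then $\gamma$ is at most the sum of its values on the blocks.

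**Lemma 1.** *For either penalty, $\rho^2\gamma(1/C)\le\Gamma\le\gamma(1/C)$.*

*Proof.* Since $x_\tau,y_\tau\le1$, the numerator in eq. (2) has nuclear norm at most $P_{\rm par}$. The upper bound follows from (F1).

For the lower bound, let $w_1,w_2\ge0$ attain $\gamma(1/C)$. Put $\bar x(u)=\frac1q\sum_\tau x_\tau(u)$ and

$$H^\tau(u,i)=\frac{w_1(u)}{\bar x(u)}\cdot\frac{w_2(i)}{y_\tau(i)}.$$

The concatenation has rank one, and $P_{\rm par}\le P_{\rm cat}\le\rho^{-2}$. By eq. (2), $H=(1/C)\circ w_1w_2^\top$. □

## IV. The Critical Bandwidth

In this section the profiles are fixed, and $d_1,d_2$ are arbitrary metrics of diameter at most one. We take $\rho=\min\{k_1(1),k_2(1)\}$. Let $\Gamma_q$ be the supremum of $\Gamma$ over all such configurations with $q$ anchors and any numbers of users and items. Constants may depend on the profiles.

### A. Kernel Contrast

Define the *contrasts* $\omega_1,\omega_2$ and the index $\chi$ by

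$$\omega_j=\max_{0\le r\le1}\frac{k_j(r)}{k_j(\min\{3r,1\})},\qquad v(\omega)=\frac{\omega-1}{2\sqrt\omega},\qquad\chi=v(\omega_1)v(\omega_2).\tag{5}$$

The factor 3 will come from the triangle inequality. The function $v$ comes from the Kantorovich inequality: a random variable $X\in[1,\omega]$ with mean $\mu$ satisfies

$$\operatorname{Var}X\le(\omega-\mu)(\mu-1)\le v(\omega)^2\mu^2.\tag{6}$$

Thus its coefficient of variation, the ratio of standard deviation to mean, is at most $v(\omega)$. Equality holds for the *extremal law*, which has mass $1/(1+\omega)$ at $\omega$ and the remaining mass at 1.

**Lemma 2.** *Let $X(u),Y(i)$ be positive random variables on one finite probability space, with coefficients of variation at most $v_1$ and $v_2$, respectively. If $v_1v_2<1$, then*

$$M(u,i)=\frac{\mathbb E[X(u)Y(i)]}{\mathbb EX(u)\,\mathbb EY(i)}\quad\text{satisfies}\quad\gamma(1/M)\le\frac1{1-v_1v_2}.$$

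*Proof.* The entry $M(u,i)-1$ is the inner product of $X(u)/\mathbb EX(u)-1$ and $Y(i)/\mathbb EY(i)-1$. Hence $\gamma(M-1)\le v_1v_2$ by (F2). Apply (F1) to $1/M=\sum_{j\ge0}(1-M)^j$. □

### B. Grouping of Users and Items

The kernel values of a user can vary by more than a factor $\omega_1$. The next lemma removes the excess with a number of groups that does not depend on $q$.

**Lemma 3.** *For every $\epsilon>0$ there is $N=N(\epsilon,k_1)$ such that the users of any configuration can be split into at most $N$ groups with the following property. Each group has a vector $\xi\in[\rho,1]^q$, and each user $u$ in that group has a vector $\tilde x(u)\in[\rho,1]^q$, such that*

$$\xi_\tau\le\tilde x_\tau(u)\le\omega_1\xi_\tau\ \text{ for all }\tau,\qquad\frac1q\sum_\tau\big(x_\tau(u)-\tilde x_\tau(u)\big)^2\le\epsilon^2.\tag{7}$$

*The same holds for the items, with $\omega_2$.*

*Proof.* Fix an integer $\ell\ge2$. We cluster the indices $\tau$ in stages $j=1,\dots,\ell-1$. In stage $j$, as long as some closed ball of radius $j/\ell$ contains $a_\tau$ for at least $q/\ell^2$ unassigned indices, we make those indices a cluster of level $j$. The indices left at the end form one cluster of level $\ell$. There are at most $\ell^2+1$ clusters, and a cluster of level $j$ has diameter at most $2j/\ell$.

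Call $\tau$ *exceptional* for $u$ if it has level $j\ge2$ and $d_1(u,a_\tau)\le(j-1)/\ell$. Indices of level $j$ were unassigned when stage $j-1$ ended, so fewer than $q/\ell^2$ of them are exceptional for $u$. In total, at most $q/\ell$ indices are exceptional for $u$.

If $\tau$ has level $j$ and is not exceptional, then $d_1(u,a_\tau)\ge(j-1)/\ell$. Every $\tau'$ in the same cluster therefore satisfies

$$d_1(u,a_{\tau'})\le d_1(u,a_\tau)+2j/\ell\le3d_1(u,a_\tau)+2/\ell.\tag{8}$$

For each cluster, take the least distance from $u$ to one of its nonexceptional anchors, and round it down to a multiple $r$ of $1/\ell$. Set $r=0$ if there is no such anchor. Group the users by their lists of values $r$. This gives at most $(\ell+1)^{\ell^2+1}$ groups.

Within each cluster, clip the distances from $u$ to the interval $[r,\min\{3r,1\}]$. Let $\tilde x_\tau(u)$ be $k_1$ of the clipped distance, and put $\xi_\tau=k_1(\min\{3r,1\})$. The first part of eq. (7) follows from eq. (5).

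By eq. (8), a nonexceptional distance moves by at most $5/\ell$. The mean squared change in the kernel values is thus at most

$$\frac1\ell+\max_{|r-r'|\le5/\ell}|k_1(r)-k_1(r')|^2,$$

where $r,r'\in[0,1]$. This is at most $\epsilon^2$ for large $\ell$. □

### C. The Contribution of One Anchor

The anchors can be separated by the identity

$$\frac1C=q\int_0^\infty e^{-tqC}\,dt,\qquad e^{-tqC(u,i)}=\prod_\tau e^{-tx_\tau(u)y_\tau(i)}.\tag{9}$$

This leads to the one-anchor quantity

$$G=\sup_{t\ge0}\ \gamma\Big(\big[e^{-txy}\big]_{x\in[1,\omega_1],\ y\in[1,\omega_2]}\Big).\tag{10}$$

Taking $t=0$ shows that $G\ge1$. For $x,y\in[\rho,1]$ we have

$$e^{-txy}=e^{-ty}+\int_\rho^1\mathbf 1[x\le z]\,ty\,e^{-tzy}\,dz.$$

The first term and each integrand have rank at most one, so

$$\gamma\Big(\big[e^{-txy}\big]_{x,y\in[\rho,1]}\Big)\le(1+t)e^{-\rho^2t}.\tag{11}$$

Since $\omega_j\le1/\rho$, rescaling shows that $G$ is finite.

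For lower bounds, take finite sets $\mathcal X\subset[1,\omega_1]$ and $\mathcal Y\subset[1,\omega_2]$ that contain 1, unit vectors $w_1,w_2$, and a real matrix $O$ of operator norm at most one. We call

$$\varphi(t)=\sum_{x\in\mathcal X,\,y\in\mathcal Y}O(x,y)\,w_1(x)w_2(y)\,e^{-txy}$$

a *test function*. By duality of the nuclear and operator norms, $G$ is the supremum of all values of test functions at $t\ge0$.

**Lemma 4.** *If $\chi\le1$, then $G=1$. If $\chi\ge1$, there is a test function on $\{1,\omega_1\}\times\{1,\omega_2\}$ with*

$$\varphi(t)=1+\mu_1\mu_2(\chi-1)t+O(t^2)\quad(t\to0),\qquad\mu_j=\frac{2\omega_j}{1+\omega_j}.\tag{12}$$

*It is jointly continuous in $t,\omega_1,\omega_2$. In particular, $G>1$ when $\chi>1$.*

*Proof.* The squared entries of unit vectors $w_1,w_2$ define laws on $\mathcal X,\mathcal Y$. Let these have means $\mu_j$ and standard deviations $s_j$. Then

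$$x\circ w_1=\mu_1w_1+s_1w_1',\qquad y\circ w_2=\mu_2w_2+s_2w_2',$$

where $w_j'$ is a unit vector orthogonal to $w_j$, and its term is absent if $s_j=0$. In these bases, $[1-txy]\circ w_1w_2^\top$ is

$$\begin{pmatrix}1-t\mu_1\mu_2&-t\mu_1s_2\\-ts_1\mu_2&-ts_1s_2\end{pmatrix}.\tag{13}$$

Its determinant is $-ts_1s_2$. The squared nuclear norm of a $2\times2$ matrix is its squared Frobenius norm plus twice its absolute determinant. Here this equals $1+2t(s_1s_2-\mu_1\mu_2)+O(t^2)$, uniformly in the laws. The exponential series also gives $\gamma([e^{-txy}-1+txy])=O(t^2)$.

If $\chi\le1$, then $s_1s_2\le\mu_1\mu_2$ by eq. (6), so $\gamma([e^{-txy}])\le1+O(t^2)$. For fixed $t$, (F1) now gives

$$\gamma([e^{-txy}])\le\gamma([e^{-txy/j}])^j\le\big(1+O(j^{-2})\big)^j\to1\qquad(j\to\infty).$$

If $\chi\ge1$, let $w_1,w_2$ be the square roots of the extremal laws, and take $O=w_1w_2^\top-w_1'w_2'^\top$. Then $s_1s_2=\chi\mu_1\mu_2$, and eq. (13) gives eq. (12). These choices are continuous in $\omega_1,\omega_2$. □

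**Lemma 5.** *Let $S(\mathbf x,\mathbf y)=\frac1q\sum_\tau x_\tau y_\tau$ on $\mathcal X^q\times\mathcal Y^q$. Every test function on $\mathcal X\times\mathcal Y$ satisfies*

$$\gamma(1/S)\ge q\int_0^\infty e^{-t}\varphi(t)^{2\lfloor q/2\rfloor}\,dt.$$

*Proof.* For even $q$, use $w_1^{\otimes q}$ and $w_2^{\otimes q}$ in eq. (4), and pair the resulting matrix with $O^{\otimes q}$, whose operator norm is at most one. By eq. (9) applied to $S$, the pairing equals $q\int_0^\infty\varphi(t)^q\,dt$. The integrand is nonnegative, so we may insert $e^{-t}$.

For odd $q$, restrict to $x_q=y_q=1$ and test the other coordinates in the same way. The last coordinate contributes $e^{-t}$. □

### D. Threshold Analysis

**Theorem 1.** *For either penalty, the following hold.*

*(a) If $\chi<1$, then $\sup_q\Gamma_q<\infty$.*

*(b) If $\chi=1$, then $c\sqrt q\le\Gamma_q\le e^{o(q)}$ for some $c>0$.*

*(c) If $\chi>1$, then $\lim_{q\to\infty}\Gamma_q^{1/q}=G>1$. Moreover, there is $\theta>0$ such that, for all large $q$, some configuration with $m=n=2^q+q$ has $\Gamma\ge n^\theta$.*

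*In particular, for equal profiles the inflation factor is uniformly bounded if and only if the contrast is less than $3+2\sqrt2$.*

*Proof.* By Lemma 1, it suffices to estimate $\gamma(1/C)$.

*Upper bounds.* Apply Lemma 3 to the users and the items, with at most $N$ groups on each side. Define $\tilde C$ as in eq. (2) from $\tilde x,\tilde y$, and put $R=C-\tilde C$. Then

$$R=\frac1q\sum_\tau(x_\tau-\tilde x_\tau)y_\tau^\top+\frac1q\sum_\tau\tilde x_\tau(y_\tau-\tilde y_\tau)^\top,$$

so $\gamma(R)\le2\epsilon$ by (F2).

Consider the block formed by a user group with vector $\xi$ and an item group with vector $\zeta$. On this block,

$$\tilde C(u,i)=\frac1q\sum_\tau\xi_\tau\zeta_\tau X_\tau(u)Y_\tau(i),\qquad X_\tau\in[1,\omega_1],\quad Y_\tau\in[1,\omega_2].\tag{14}$$

Suppose that $\chi<1$. Give $\tau$ probability proportional to $\xi_\tau\zeta_\tau$. Then $\tilde C=Z\,\mathbb E[XY]$, where $Z=\frac1q\sum_\tau\xi_\tau\zeta_\tau\ge\rho^2$, and all means of $X,Y$ are at least one. By eq. (6) and Lemma 2, on this block

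$$\gamma(1/\tilde C)\le B:=\frac1{\rho^2(1-\chi)}.$$

Choose $\epsilon=1/(4B)$. The series $1/C=\sum_{j\ge0}(-R)^j/\tilde C^{j+1}$ gives $\gamma(1/C)\le2B$ on each block. By (F3), $\Gamma_q\le2BN^2$, which proves (a).

For arbitrary $\chi$ and $\epsilon$, eqs. (10) and (14) give $\gamma(e^{-tq\tilde C})\le G^q$ on each block. Also $\gamma(e^{-tqR})\le e^{2\epsilon tq}$. Hence, on the whole matrix,

$$\gamma(e^{-tqC})\le N^2G^qe^{2\epsilon tq}.$$

By eq. (11), there is $t_1$, depending only on $\rho$, such that $\gamma(e^{-tqC})\le e^{-\rho^2tq/2}$ for $t\ge t_1$. Splitting the integral in eq. (9) at $t_1$ yields

$$\Gamma_q\le qt_1N^2G^qe^{2\epsilon t_1q}+2/\rho^2.$$

Letting $q\to\infty$ and then $\epsilon\to0$ shows that $\limsup\Gamma_q^{1/q}\le G$. With Lemma 4, this proves the upper bounds in (b) and (c).

*Lower bounds.* Let $\chi\ge1$, and fix a test function on $\mathcal X\times\mathcal Y$. Let $r$ attain $\omega_1$ in eq. (5), and put $r^+=\min\{3r,1\}$. Since $\omega_1>1$, we have $r>0$. By continuity, each $x\in\mathcal X$ has a distance $\delta(x)\in[r,r^+]$ with $k_1(\delta(x))=x\,k_1(r^+)$.

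Take as users $q$ anchors $a_\tau$ and all the points $\mathbf x\in\mathcal X^q$. Set $d_1(\mathbf x,a_\tau)=\delta(x_\tau)$, and give every other pair of distinct users the distance $(r+r^+)/2$. Every triangle has one side of this last length and two sides in $[r,r^+]$. The triangle inequality holds because

$$r^+-r\le\frac{r+r^+}2\le2r.$$

Construct the items from $\mathcal Y$ in the same way.

On $\mathcal X^q\times\mathcal Y^q$ we have $C=c_0S$ for a constant $c_0\le1$. Lemmas 1 and 5 give

$$\Gamma\ge\rho^2q\int_0^\infty e^{-t}\varphi(t)^{2\lfloor q/2\rfloor}\,dt.\tag{15}$$

For each $0<G'<G$, some test function exceeds $G'$ on an interval. Thus $\liminf\Gamma_q^{1/q}\ge G$.

Finally, use the two-point test function of eq. (12), for which $m=n=2^q+q$. If $\chi>1$, it exceeds a constant greater than one on an interval, so eq. (15) gives $\Gamma\ge n^\theta$. If $\chi=1$, it is at least $1-O(1/q)$ on $[0,q^{-1/2}]$, so eq. (15) gives $\Gamma\ge c\sqrt q$. □

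## V. Cosine Distances

The model allows distances built from arbitrary side information. When none is available, [3] uses cosine distances between latent vectors. For unit vectors with inner product $z$, the three usual versions have $d^2=\psi(z)$, where

$$\psi(z)=2-2z,\qquad\psi(z)=(1-z)^2,\qquad\text{or}\qquad\psi(z)=\arccos^2z.\tag{16}$$

In each case the absolute values of the Taylor coefficients sum to at most $\pi^2$. By (F1) and (F2), the matrix of squared distances satisfies $\gamma(d^2)\le\pi^2$ in every dimension. Similarly, a Euclidean set of diameter at most one has $\gamma(d^2)\le4$.

We show that this property rules out the transition. We need the convex hull form of the majorizing measure theorem [11]. It states that every bounded subset $\mathcal T$ of a Euclidean space with $0\in\mathcal T$ lies in the closed convex hull of vectors $t_2,t_3,\dots$ satisfying

$$\|t_j\|\sqrt{\ln j}\le K_0\,\mathbb E\sup_{t\in\mathcal T}\langle t,g\rangle.$$

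Here $g$ is a standard Gaussian vector and $K_0$ is absolute. Applied to the dual ball of a seminorm $\mathcal N$, it gives unit vectors $e_2,e_3,\dots$ such that

$$\mathcal N(w)\le K_0\,\mathbb E\mathcal N(g)\,\sup_{j\ge2}\frac{\langle w,e_j\rangle}{\sqrt{\ln j}}\qquad\text{for all }w.\tag{17}$$

**Theorem 2.** *Let both profiles be Gaussian with bandwidth $h$, and use either penalty. There are absolute constants $K,c>0$ such that the following hold.*

*(a) If $\gamma(d_1^2),\gamma(d_2^2)\le D$, then $\Gamma\le\exp\big(K(1+D^2h^{-4})\big)$ for all $q,m,n$.*

*(b) For each distance in eq. (16) and all small $h$, some configuration with $q=O(h^{-4})$ has $\Gamma\ge\exp(ch^{-4})$.*

*Proof.* (a) Put $L=D/(2h^2)$. By (F2), we can write

$$x_\tau(u)=e^{\langle p_u,f_\tau\rangle},\qquad y_\tau(i)=e^{\langle p'_i,f'_\tau\rangle},$$

with $\|p_u\|,\|p_i'\|\le L$ and $\|f_\tau\|,\|f'_\tau\|\le1$. We will partition the matrix into $\exp(O(1+L^2))$ blocks on which Lemma 2 applies.

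*The seminorms.* A *center* is a pair of vectors $(z,z')$. It defines probabilities $\pi_\tau$ proportional to $e^{\langle z,f_\tau\rangle+\langle z',f'_\tau\rangle}$ and the Orlicz seminorm

$$\mathcal N(w)=\inf\Big\{s>0:\ \sum_\tau\pi_\tau e^{|\langle w,f_\tau\rangle|/s}\le2\Big\}.$$

Define $\mathcal N'$ in the same way from the $f'_\tau$.

For $s\ge1$, convexity gives $e^{a/s}-1\le(e^a-1)/s$. It follows that $\mathcal N(w)\le\sum_\tau\pi_\tau e^{|\langle w,f_\tau\rangle|}$, and so $\mathbb E\mathcal N(g)\le2\sqrt e<4$.

For every center, fix vectors $e_j$ as in eq. (17). With $c_1=1/(32K_0)$,

$$\mathcal N(w)>\tfrac18\quad\Longrightarrow\quad\langle w,e_j\rangle>c_1\sqrt{\ln j}\ \text{ for some }j\ge2.\tag{18}$$

Fix vectors $e_j'$ for $\mathcal N'$ likewise.

*The partition.* For a pair $(u,i)$, start at the center $(0,0)$ and repeat the following rule.

1. If $\mathcal N(p_u-z)>1/8$, take the least $j$ supplied by eq. (18) and add $c_1\sqrt{\ln j}\,e_j$ to $z$.
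2. Otherwise, if $\mathcal N'(p'_i-z')>1/8$, make the corresponding move of $z'$.
3. Otherwise, stop.

A move with index $j$ reduces $\|p_u-z\|^2$ or $\|p'_i-z'\|^2$ by at least $c_1^2\ln j$ and leaves the other unchanged. The process therefore stops, and its indices satisfy $\sum\ln j\le2L^2/c_1^2$. Throughout, $\|z\|,\|z'\|\le2L$.

Record the side and the index of every move. A record determines all the centers visited. The condition that $(u,i)$ produces a given record is then a conjunction of conditions on $u$ alone and on $i$ alone. Hence the records partition the matrix into blocks $U\times I$.

To count them, give a record the weight $\prod j^{-3}$. Since $2\sum_{j\ge2}j^{-3}<1/2$, all finite records together have weight at most 2. Each record that occurs has weight at least $e^{-6L^2/c_1^2}$. There are thus at most $2e^{6L^2/c_1^2}$ blocks.

*One block.* Let $(z,z')$ be its final center, and put $X_\tau(u)=e^{\langle p_u-z,f_\tau\rangle}$ and $Y_\tau(i)=e^{\langle p'_i-z',f'_\tau\rangle}$. Then

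$$C=Z\,\mathbb E_\pi[XY],\qquad Z=\frac1q\sum_\tau e^{\langle z,f_\tau\rangle+\langle z',f'_\tau\rangle}\ge e^{-4L}.$$

The stopping rule gives $\mathbb E_\pi e^{8|\ln X|}\le2$. By Jensen's inequality,

$$\mathbb E_\pi X^2\le2^{1/4},\qquad\mathbb E_\pi X\ge1/\mathbb E_\pi[1/X]\ge2^{-1/8}.$$

The same bounds hold for $Y$. Both squared coefficients of variation are therefore at most $\sqrt2-1<1/2$, and Lemma 2 gives $\gamma(1/C)\le3e^{4L}$ on the block.

By (F3) and Lemma 1, $\Gamma\le6\exp(4L+6L^2/c_1^2)$. This proves (a).

(b) Let $a_0,a_1,\dots,a_q$ be orthonormal. Take as users the anchors $a_1,\dots,a_q$ and the unit vectors

$$q^{-1/2}\sum_{\tau\in J}a_\tau+\sqrt{1-|J|/q}\ a_0,\qquad J\subset[q].$$

Take the same items, with anchor pairs $(a_\tau,a_\tau)$. Away from the anchor rows and columns, $C=c_0S$ with $c_0\le1$ and $\mathcal X=\mathcal Y=\{1,\omega\}$, where

$$\ln\omega=\frac{\psi(0)-\psi(q^{-1/2})}{2h^2}.$$

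In all three cases $\psi'(0)<0$. With $q=\lceil\psi'(0)^2/(16h^4)\rceil$, we get $\ln\omega\to2$ as $h\to0$, and $v(e^2)=\sinh1>1$.

Apply Lemmas 4 and 5 with $\omega_1=\omega_2=\omega$. By joint continuity, the test function exceeds a fixed constant greater than one on a fixed interval for all small $h$. Hence $\gamma(1/C)\ge e^{c_2q}$ for some $c_2>0$. The factor $\rho^2\ge e^{-\pi^2/h^2}$ in Lemma 1 is of lower order, which proves (b). □

## VI. Consequences

### A. Kernels and Parameter Settings

The Gaussian, logistic and sigmoid kernels listed in [3] have log-concave profiles. For such a profile, $k(r/3)/k(r)$ is nondecreasing in $r$, so the contrast is $k(1/3)/k(1)$. Setting it equal to $3+2\sqrt2$ gives Table I. Over arbitrary metrics, inflation is bounded exactly when $h>h_c$.

**TABLE I. Critical bandwidths for metrics of diameter one**

| Kernel | Profile | Contrast | $h_c$ |
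|---|---|---|---|
| Gaussian | $\exp(-r^2/2h^2)$ | $\exp\frac4{9h^2}$ | 0.502 |
| Logistic | $1/\cosh^2(r/2h)$ | $\left(2\cosh\frac1{3h}-1\right)^2$ | 0.295 |
| Sigmoid | $1/\cosh(r/h)$ | $2\cosh\frac2{3h}-1$ | 0.351 |

The constant in Theorem 1(a) can be large because of the grouping step. Wider kernels need no grouping.

**Proposition 1.** *If $v=v(1/\rho)<1$, then for the penalty $P_{\rm cat}$ and arbitrary distances,*

$$\Gamma\le\frac{\sqrt{1+v^2}}{\rho(1-v^2)}.$$

*Proof.* Divide each vector $x(u)$ and $y(i)$ by its mean over $\tau$. This does not change $H$. Now $\frac1q\sum_\tau x_\tau(u)^2\le1+v^2$ and $y_\tau(i)\le1/\rho$, while Lemma 2 gives $\gamma(1/C)\le1/(1-v^2)$.

By the singular value decomposition of the concatenation, it suffices to treat $H^\tau=ww_\tau^\top$ with $\|w\|^2=\sum_\tau\|w_\tau\|^2=1$ and arbitrary signs. Then $P_{\rm cat}=q^{-1/2}$. By Cauchy–Schwarz, the numerator in eq. (2) has nuclear norm at most

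$$\frac1q\sum_\tau\|x_\tau\circ w\|\,\|y_\tau\circ w_\tau\|\le\frac{\sqrt{1+v^2}}{\rho\sqrt q}.\qquad\square$$

The experiments in [3] use the Gaussian kernel with $h=0.8$. If the distances lie in $[0,1]$, as $1-\cos$ does for nonnegative count vectors, then $\Gamma<2.81$ for every number of anchors.

### B. Approximation by a Global Low-Rank Matrix

The transition also appears in approximation error. In the setting of Section IV, let $E(r)$ be the supremum of $\min_{\operatorname{rank}M\le r}\|H-M\|_F^2$ over all configurations and all local matrices with $P\le1$.

**Corollary 1.** *If $\chi<1$, then $E(r)=O(1/r)$. If $\chi>1$, then $E(r)\ge r^{\theta-1}$ for infinitely many $r$, with $\theta$ as in Theorem 1(c).*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $H$. The first claim follows from $\sum_{j>r}s_j^2\le\|H\|_*^2/r$ and Theorem 1(a).

Eq. (2) gives $\|H\|_F\le\rho^{-2}$, so $E$ is bounded. If the second claim failed, we would have $E(r)=O(r^{\theta-1})$, and hence

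$$\sum_{r<j\le2r}s_j\le\sqrt{rE(r)}=O(r^{\theta/2}).$$

Summing over powers of two would give $\|H\|_*=O(n^{\theta/2})$, contrary to Theorem 1(c). □

### C. Estimation Without the Anchors

When inflation is bounded, the global estimator learns every local model without knowing its anchors or distances.

Suppose that $n\le m$ and that all pairs are observed independently on $[0,T]$, starting from an empty history. Assume that the local matrices have rank at most $r$, and that

$$(H^\tau(u,i),A^\tau(u,i))\in\mathcal B=[\eta_0,\eta_1]\times[0,\alpha_1],\qquad\eta_0>0,\quad\sigma\alpha_1<1.$$

Let $\bar\Gamma$ bound the inflation factor for $P_{\rm par}$, and put $Q=\bar\Gamma(\eta_1+\alpha_1)\sqrt{rmn}$. Maximize the likelihood over the set $\Theta$ of pairs $(H,A)$ with entries in $\mathcal B$ and $\|H\|_*+\|A\|_*\le Q$.

**Corollary 2.** *The expected Kullback–Leibler divergence from the true process to the fitted process, averaged over pairs, is at most $K\bar\Gamma\sqrt{r/n}$. Here $K$ depends only on $\mathcal B$, $T$ and $\sigma$.*

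*Proof.* We follow the argument of [12]. The true parameters lie in $\Theta$, because eq. (2) is a convex combination in each entry and eq. (3) bounds the nuclear norms.

If a pair has $N_{ui}$ events, its log-likelihood is Lipschitz on $\mathcal B$ with a constant $\Lambda_{ui}=O(1+N_{ui}^2)$. By the cluster representation [13], $N_{ui}$ is dominated by the total size of a Poisson$(\eta_1T)$ number of branching trees with Poisson$(\sigma\alpha_1)$ offspring. These trees are subcritical, so $\mathbb E\Lambda_{ui}^4=O(1)$.

Let $\mathcal L$ be the total log-likelihood. By optimality, the expected total divergence is at most $\mathbb E\sup_\Theta(\mathcal L-\mathbb E\mathcal L)$. Symmetrization costs a factor 2. The vector contraction inequality [14] replaces each Lipschitz function in a Rademacher supremum by a randomly signed linear one, at the cost of a factor $\sqrt2$. With independent signs $\varepsilon,\varepsilon'$, the resulting bound is

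$$2\sqrt2\,\mathbb E\sup_\Theta\sum_{u,i}\Lambda_{ui}\big(\varepsilon_{ui}H(u,i)+\varepsilon'_{ui}A(u,i)\big)\le4\sqrt2\,Q\,\mathbb E\|\varepsilon\circ\Lambda\|_{\rm op}.$$

An $m\times n$ matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt m+\sqrt n)$ [15]. Dividing by $mn$ completes the proof. □

Under Theorem 1(a) or Theorem 2(a), this rate does not depend on $q$, even when the local model has more parameters than there are user-item pairs.

## VII. Conclusions

We have determined when kernel smoothing takes a low-rank Hawkes model outside every fixed multiple of the nuclear norm ball. Over arbitrary metrics, this happens exactly when $\chi\ge1$, and for $\chi>1$ the growth in the number of anchors is exponential with base $G$. With cosine distances it never happens at a fixed bandwidth, although the worst-case constant is $\exp(\Theta(h^{-4}))$.

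These are worst-case statements about penalties. Equivalent penalties can still give different predictions on a finite dataset, so the results are compatible with the gains reported in [3]. We have not determined the exact growth at $\chi=1$ or the best exponent $\theta$ in Theorem 1(c).
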